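\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\MIG}{\mathit{MIG}}

\begin{document}
\title{Trading Unverifiable Information without Trust:\\ A Short Proof of the SMind Theorem under Explicit Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An expert opinion is hard to sell. Showing it gives it away, and there may be no ground truth to check it against. Kong, Ma and Wu designed the protocol SMind for such sales. Their main theorem says that suitable deposits make it trust-free, truthful, and secure.

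We give a short proof. Truthfulness follows from payoff inequalities that hold run by run, and we prove the peer prediction bound that they need. Stage-by-stage semi-honest security follows from one hybrid argument for all coalitions, with no random oracle.

The truthfulness claim is false on its broadest reading, so we state the game and its hypotheses. As in the original analysis, cryptography is ideal in the game, questions are shuffled and answered one by one, trade benefits everyone, ties favor honesty, and the price is always computed, by a method that does not affect later moves. Uniqueness refers to the equilibrium outcome. One constant needs correction: each seller's privacy cost must exceed the total cost of the secure computation, rather than her share of it.
\end{abstract}

\section{Introduction}

A buyer of ordinary goods can inspect them before paying. A buyer of opinions cannot, and she may be unable to judge them even after paying. An intermediary could help, but would see everything that is traded. In the running example of Kong, Ma and Wu \cite{KMW}, a company pays two hospitals to label medical images whose true diagnoses are unknown. They ask for a protocol with three properties.

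\begin{description}
\item[Trust-free] It relies neither on an intermediary nor on any trader's goodwill.
\item[Truthful] Self-interest leads the sellers to give their real opinions and the buyer to pay by the agreed formula.
\item[Secure] Apart from its price, nothing about an opinion reaches anyone but its owner and its buyer.
\end{description}

Their protocol, SMind, prices the opinions by peer prediction, computes the price by secure multi-party computation (MPC), and settles disputes on a smart contract. Their main theorem \cite[Theorem 4.8]{KMW} asserts all three properties for suitable deposits. Its proof imports a peer prediction theorem and performs backward induction in four lemmas. It then builds simulators for six kinds of coalition, using a programmable random oracle and a composition theorem.

Our proof rests on three observations.
\begin{enumerate}
\item The contract creates no money and pays the two sellers equally. Hence no coalition of the buyer with sellers can gain, whatever its members do and whenever they do it.
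\item Against a buyer who checks the goods, sellers can collect at most the price of the answers they sealed. Following the protocol collects exactly that. Their problem thus reduces to maximizing the expected price, which is a pointwise maximization in one real variable.
\item Anything a coalition may not yet know lies inside the MPC, an unopened commitment, or a ciphertext whose key it lacks. This is so for every coalition at every stage.
\end{enumerate}
We use no lemma of \cite{KMW}. The only outside facts we use are the defining properties of the protocol's cryptographic components.

\paragraph{Scope} The game in \cite{KMW} is described informally, and on the broadest reading its truthfulness claim is false. We prove the theorem with the hypotheses of the original argument written out. These are ideal cryptography in the game, the standard multi-task model with random orders, gains from trade, tie-breaking toward honesty, and a price that is always computed, by a method that does not affect later moves. We prove uniqueness of the equilibrium outcome, not of behavior off the equilibrium path. We also take ``the cost of running MPC'' in \cite[Assumption 4.7]{KMW} to be the total cost. The per-seller reading used in \cite[Lemma 5.4]{KMW} is insufficient. Section~\ref{sec:need} gives the counterexamples. Security is proved as it is defined in \cite{KMW}, that is, for each stage and against semi-honest coalitions.

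\subsection{Road map}
After related work (Section~\ref{sec:related}), Section~\ref{sec:prelim} fixes the tools and proves the peer prediction bound. Section~\ref{sec:smind} states the protocol, the game and the theorem, and Section~\ref{sec:proof} proves the theorem. Section~\ref{sec:need}, which the proof does not use, explains the hypotheses. Section~\ref{sec:end} concludes.

\section{Related work}\label{sec:related}

\paragraph{Information trade} The protocol, its design goals and the theorem are due to \cite{KMW}, as is the comparison between paying and rebutting. We know of no other proof of the theorem. Infochain \cite{Infochain} also runs peer prediction on a blockchain, in order to build an oracle.

\paragraph{Peer prediction} The score for hard labels comes from Dasgupta and Ghosh \cite{DG} and Shnayder et al.\ \cite{SAFP}. The score for forecasts comes from Kong and Schoenebeck \cite{KS18}. Lemma~\ref{lem:pp} is essentially theirs: its proof combines the averaging over orders in \cite{SAFP} with the duality argument in \cite{KS18}, which here amounts to completing a square. Relabeling is a known obstacle to uniqueness \cite{KS16}. A preference for honesty in ties is the partial honesty of Dutta and Sen \cite{DS}. Following \cite{SAFP,KS18}, we let an answer depend on the signal for that question only. Frongillo \cite{Fr} studies, for another mechanism, what changes without this restriction.

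\paragraph{Blockchain and smart contract} SMind takes its dispute procedure from FairSwap \cite{DEF}. Deposit schemes are analyzed by backward induction in \cite{AK,Sch}. For cross-chain swaps, stability against coalitions follows from the guarantees given to honest parties \cite{Her,CGPC}. Our first observation is in the same spirit.

\paragraph{Secure multi-party computation} We use general two-party computation \cite{Yao,GMW} as a black box, and the hybrid method in its textbook form \cite{Gol}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Equilibrium concepts}
Strategies may be mixed, and players maximize expected payoff. A profile is a \emph{strong Nash equilibrium} if no nonempty coalition has a deviation that benefits all its members. As in \cite{KMW}, a \emph{strong SPE} is a strong Nash equilibrium that is also subgame perfect. A \emph{run} is one play of the game, including all random choices.

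\subsection{Cryptographic building blocks}\label{sec:crypto}
Channels between traders are private, and lengths are public. Indistinguishability is against polynomial-size circuits. SMind uses three components.
\begin{description}
\item[Commitment] It is binding, and commitments to messages of equal length are indistinguishable without their openings.
\item[Encryption] Under a fresh secret key, encryptions of messages of equal length are indistinguishable.
\item[MPC] If both parties follow the protocol, both obtain the correct output. Each party's view can be efficiently simulated, up to indistinguishability, from her input and the output.
\end{description}
Such an MPC protocol exists for every polynomial-time function if enhanced trapdoor permutations exist \cite[Chapter 7]{Gol}.

\subsection{Peer prediction}
Two sellers answer a set $Q$ of $N\ge2$ questions. On each question they see private signals $X_1,X_2$ from finite sets, in which every value has positive probability. Put
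\[
K(x_1,x_2)=\frac{\Pr[X_1=x_1,X_2=x_2]}{\Pr[X_1=x_1]\Pr[X_2=x_2]}.
\]
Let $a_{qq'}=a(r_1^q,r_2^{q'})$ measure the agreement between the first seller's answer to $q$ and the second seller's answer to $q'$. The score is
\[
\MIG=\frac1N\sum_{q}F(a_{qq})-\frac1{N(N-1)}\sum_{q\ne q'}G(a_{qq'}).
\]
SMind allows two versions. For the conditions on the prior, \cite{KMW} refers to \cite{SAFP,KS16,KS18}. We state the ones we need.

\begin{assumption}[Prior]\label{as:prior} One of the following holds.
\begin{description}
\item[Hard labels] Signals and answers are labels, and the honest answer is the signal. We have $K(x_1,x_2)>1$ for $x_1=x_2$ and $K(x_1,x_2)<1$ otherwise. The score uses $a(r,r')=\mathbf 1[r=r']$ and $F(a)=G(a)=a$.
\item[Forecasts] The signals are independent given an unknown label $Y$ with finite range and full support. Answers are distributions over labels, and the honest answer is the posterior of $Y$. The score uses $a(r,r')=\sum_y r(y)r'(y)/\Pr[y]$, $F(a)=2(a-1)$ and $G(a)=a^2-1$.
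\end{description}
\end{assumption}

\begin{assumption}[A priori similar and random order; cf.\ {\cite[Assumption 3.7]{KMW}}]\label{as:order}
The signal pairs are i.i.d.\ across questions. A seller distinguishes questions only by position and signal. She answers by \emph{rules}, one map from signals to answers for each position, chosen in advance and possibly at random. The two orders are uniform, and independent of each other, of the signals and of the traders' other random choices.
\end{assumption}

Each seller's price is $p=\alpha\MIG+\beta$, where $\alpha,\beta>0$. Let $p^*$ be the price of the honest answers, which does not depend on the orders, and let $T=\E p^*$. Let $p_{\max}<\infty$ be the largest possible price.

\begin{lemma}\label{lem:pp}
Under Assumptions~\ref{as:prior} and~\ref{as:order}, all rules give $\E p\le T$. If equality holds, then $p=p^*$ almost surely.
\end{lemma}
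\begin{proof}
By averaging, we may fix the rules. Whether or not $q=q'$, the position of $q$ in the first order and that of $q'$ in the second are independent and uniform. So take the sellers' rules $f,g$ at independent uniform positions, draw $x_1,x_2$ independently from their marginals, and write $a=a(f(x_1),g(x_2))$. Then
\[
\E\,\MIG=\E\,[K(x_1,x_2)F(a)-G(a)].
\]
For hard labels the bracket is $(K-1)a$, whose only maximizer in $\{0,1\}$ is $a=\mathbf 1[x_1=x_2]$. For forecasts it is $(K-1)^2-(a-K)^2$, whose only maximizer is
\[
a=K=\sum_y\frac{\Pr[y]\Pr[x_1\mid y]\Pr[x_2\mid y]}{\Pr[x_1]\Pr[x_2]}=\sum_y\frac{\Pr[y\mid x_1]\Pr[y\mid x_2]}{\Pr[y]}.
\]
In both cases the only maximizer is the agreement of the honest answers. This proves the inequality. Equality forces the honest agreement for all positions and signals, so every $a_{qq'}$ has its honest value.
\end{proof}

\section{SMind: protocol, game, and theorem}\label{sec:smind}

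\subsection{Model and setting}
A buyer $\cB$ purchases answers to $Q$ from sellers $\cS_1,\cS_2$. The honest answers are worth $V$ to her. The smart contract is a public program that holds deposits and charges each trader a fixed fee. MPC costs each seller $m\ge0$. Seller $\cS_i$ bears a privacy cost $P_i$ when her answers are exposed to anyone but the buyer. A rebuttal costs the buyer $R>0$ in fees and privacy.

\subsection{Protocol design goals}

\begin{definition}[Trust-free]
A protocol is trust-free if it needs no trusted center and presumes no trader honest.
\end{definition}

\begin{definition}[Truthful]\label{def:truthful}
\emph{Truth-telling} means answering honestly and following the protocol. A protocol is truthful if truth-telling is a strong SPE and every strong SPE has the same outcome. For SMind this means that, almost surely, the sellers answer honestly and use MPC, and the buyer receives the answers and pays $p^*$ to each seller.
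\end{definition}

\begin{definition}[Secure; {\cite[Appendix B]{KMW}}]\label{def:secure}
In the ideal trade, the contract is public, the buyer knows $Q$, and each seller knows her shuffled list and her answers. The price becomes public when it is computed. Finally the buyer receives the answers and pays. A protocol is secure if, when followed, it carries out this trade and has the following property. For every stage and every set $I$ of traders, the view of $I$ so far is indistinguishable from one efficiently generated from the ideal knowledge of $I$ so far. Views include the public record, so $I=\emptyset$ represents the public.
\end{definition}

\subsection{SMind: description, assumptions, properties}

The protocol of \cite{KMW} runs as follows. We set every deposit to $D$ plus the contract fee.

\begin{enumerate}
\item \textbf{Sign.} The traders fix the price formula and pay their deposits.
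\item \textbf{Assign questions.} The buyer draws orders $\pi_1,\pi_2$ and posts a commitment to each list $\pi_i(Q)$. She sends the list and its opening to $\cS_i$, who cancels if the commitment is invalid.
\item \textbf{Submit answers.} Each seller encrypts her \emph{package}, consisting of her list and answers, under a fresh key. She posts commitments to the ciphertext and to the key. She sends the ciphertext and its opening to the buyer, who cancels if the commitment is invalid.
\item \textbf{Compute the price.} The sellers run MPC, and each posts the result.
\item \textbf{Open and check.} The sellers open their key commitments in public, and the buyer decrypts. The good is \emph{incorrect} if a package fails to decrypt, a list differs from the committed one, or the posted price is not the price of the packages.
\item \textbf{Pay or rebut.} The buyer pays for a correct good. Otherwise she rebuts, by opening the list and ciphertext commitments on the contract. She wins exactly when all these openings are valid and the good is incorrect.
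\end{enumerate}

The fee is paid in every run, so we omit it. The contract then changes the buyer's wealth by $b$ and each seller's wealth by $t$:
\begin{center}
\begin{tabular}{lcc}
\toprule
Ending & $b$ & $t$\\
\midrule
cancellation & $0$ & $0$\\
sale at posted price $x$ & $-2x$ & $x$\\
missing key, or missing or unequal prices & $0$ & $-D$\\
invalid key opening, or rebuttal won & $2D$ & $-D$\\
rebuttal lost & $-D$ & $D/2$\\
\bottomrule
\end{tabular}
\end{center}
In every row,
\begin{equation}\label{eq:money}
b+2t\le0.
\end{equation}

\paragraph{The game} Play starts after signing. As in \cite{KMW}, attacks on the cryptography are too costly to attempt, so the game treats it as ideal. The traders have the following choices.
\begin{itemize}
\item The buyer may use any orders of $Q$. She may give a seller an invalid commitment, that is, one to another list. This makes the good incorrect.
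\item A seller may use any rules. After seeing her signals she may spoil her package, which makes the good incorrect. She may also give an invalid ciphertext commitment, which leaves the buyer unable to win a rebuttal.
\item At the checks in stages 2 and 3, the checker sees only whether the commitments given to her are valid. She may continue or cancel in either case.
\item In stage 4 the sellers can talk, so both know which commitments were valid. Each picks any input to the computation and may \emph{disclose} her answers to the other. They compute in the clear if someone discloses, and by MPC otherwise.
\item Having seen the output, each seller posts nothing or any price in $[0,D/2]$, the range covered by the buyer's deposit. She opens her key validly, invalidly, or not at all.
\item Given equal prices and valid keys, the buyer may pay or rebut. As in \cite{KMW}, this last decision is treated as a subgame.
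\end{itemize}
Random order is required of the equilibria we classify, but not of deviations. The symbol $p$ always denotes the price of the answers produced by the sellers' rules, so it is defined even in a cancelled run.

The buyer's payoff is $u_\cB=v+b$, less $R$ if she rebuts. Here $v\in[0,V]$ is her value for what she has received. It is $0$ after cancellation, $V$ if she receives both honest packages, and otherwise arbitrary. Seller $\cS_i$'s payoff $u_i$ is $t$, less $m$ if MPC is run, less $P_i$ if she discloses, and less $P_i$ if there is a rebuttal.

\begin{assumption}[{\cite[Assumptions 4.5--4.7]{KMW}}]\label{as:source}
The sellers cannot communicate before stage 4. There are no side payments. Each seller's privacy cost exceeds the total cost of MPC, that is, $P_i>2m$.
\end{assumption}

The next assumption collects hypotheses that \cite{KMW} uses inside its proofs. We indicate where.

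\begin{assumption}\label{as:tacit}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Losing the trade is a loss: $V>2T$, and every possible price exceeds $m$ (Lemmas 5.5 and 5.6 there).
\item A seller benefits from ceasing to lie if no payment changes (Lemma 5.5 there).
\item Unless the run is cancelled, the computation takes place by one of the two methods. The sellers' later moves do not depend on which (Lemma 5.4 there).
\end{enumerate}
\end{assumption}

\begin{theorem}[Main Theorem]\label{thm:main}
Let SMind use the components of Section~\ref{sec:crypto}, and let Assumptions~\ref{as:prior}, \ref{as:order}, \ref{as:source} and~\ref{as:tacit} hold in the game above. For every
\[
D>\max\{V,\;R,\;2p_{\max}\},
\]
SMind is trust-free, truthful (Definition~\ref{def:truthful}), and secure (Definition~\ref{def:secure}).
\end{theorem}

\section{Proof of Main Theorem}\label{sec:proof}

SMind involves only the traders and the public contract, and the game lets every trader deviate. So it is trust-free. We prove the other two properties separately.

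\subsection{Truthfulness proof: game theoretic analysis}

At the buyer's last move, paying yields $-2x\in[-D,0]$. Winning a rebuttal yields $2D-R>0$, and losing one yields $-D-R<-D$. Her unique best move is therefore to rebut exactly when she would win. This agrees with the protocol whenever she has accepted only valid commitments, and we take it as her truthful move everywhere. There are no other proper subgames, since at every earlier node a seller may still move, and sellers do not observe the orders. Thus a strong SPE is just a strong Nash equilibrium with this last move.

\begin{lemma}\label{lem:exist}
Under the hypotheses of Theorem~\ref{thm:main}, truth-telling is a strong SPE.
\end{lemma}
\begin{proof}
Truth-telling gives the buyer $V-2T>0$ and each seller $T-m>0$. Nobody is lying, so a deviator benefits only from a higher expected payoff. If the deviating coalition contains sellers, let $\bar u$ be their average payoff. In an uncancelled run,
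\begin{equation}\label{eq:cost}
\bar u\le t-m.
\end{equation}
Indeed, a lone deviating seller pays $m$ or $P_i$, because her peer never discloses. Two sellers together pay $2m$ or at least $\min_iP_i>2m$.

\emph{The buyer with one or both sellers.} By \eqref{eq:money} and \eqref{eq:cost}, $u_\cB+2\bar u\le V-2m$ in every uncancelled run. In a cancelled run the left side is $0$, so the bound still holds. Truth-telling attains it, so the members cannot all gain.

\emph{Sellers only.} The truthful buyer pays only for a correct good and never loses a rebuttal. So $t\in\{p,-D\}$ unless the run is cancelled. By \eqref{eq:cost} and $p>m$, every run has $\bar u\le p-m$. Lemma~\ref{lem:pp} gives $\E\bar u\le T-m$.

\emph{The buyer alone.} Cancellation is independent of the signals. In an uncancelled run the good is correct, so $u_\cB\le V-2p^*$ whatever the orders. Hence $\E u_\cB\le\Pr[\text{uncancelled}]\,(V-2T)\le V-2T$.
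\end{proof}

\begin{lemma}\label{lem:unique}
Under the hypotheses of Theorem~\ref{thm:main}, every strong SPE with random orders has the truthful outcome.
\end{lemma}
\begin{proof}
Fix such an equilibrium. All statements about its runs hold almost surely.

No seller discloses, since refraining saves at least $P_i-m>0$ and changes no later move. Nor does the buyer accept an invalid commitment. In such runs she cannot win a rebuttal, so the sellers must collect the maximum $t=D/2$, or both would gain by posting that price and opening their keys. This leaves her at most $V-D<0$, and she would gain by cancelling.

Let $W$ be the event that the buyer's realized strategy is to give two valid commitments and to continue on receiving two valid ones. It is independent of the signals, rules and orders. Put $\rho=\Pr[W]$. We claim that
\begin{equation}\label{eq:cap}
u_i\le(p-m)\mathbf 1_W\qquad(i=1,2).
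\end{equation}
On $W$, the sale of a correct good gives equality. Any other run is cancelled or has $t=-D$, and then the inequality is strict for both sellers. Off $W$, cancellation gives equality. Any other run has an invalid list commitment, so $t=-D$, and again the inequality is strict for both.

The sellers can jointly obtain the right side of \eqref{eq:cap} by keeping their rules and otherwise following the protocol. So equality holds: a correct good is sold on $W$, and the run is cancelled off $W$.

If $\rho=0$, everyone gets $0$ and all three gain by truth-telling. So $\rho>0$. Each seller expects $\rho(\E p-m)$, and each would expect $\rho(T-m)$ if both switched to truth-telling. Hence $\E p\ge T$, and Lemma~\ref{lem:pp} gives $p=p^*$. Any sellers who lie could therefore put honest answers in their packages, keep all their other moves, and leave every payment unchanged. By Assumption~\ref{as:tacit}(b), nobody lies.

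The buyer now expects $\rho(V-2T)$. Conditioning her strategy on $W$ would give her $V-2T$. Thus $\rho=1$.
\end{proof}

\subsection{Security proof: cryptographic analysis}

When followed, SMind delivers the answers and pays their price, as the ideal trade does. Fix a stage and a set $I$ of traders. Starting from the real view of $I$, make three changes to the messages sent so far.
\begin{enumerate}
\item If exactly one seller is in $I$, simulate her view of the MPC from her input and the price.
\item Replace each commitment whose opening is not in the view by a commitment to zeros.
\item Replace each ciphertext in the view whose key is not in the view by an encryption of zeros, and compute its commitment from the new ciphertext.
\end{enumerate}
Change 1 is undetectable by the security of MPC, and change 2 by hiding. A key enters the view together with the opening of its commitment. So after change 2, a key outside the view is used only for its one ciphertext, and change 3 is undetectable by the security of encryption. There are at most nine replacements, so the result is indistinguishable from the real view.

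It remains to generate the result from ideal knowledge. Keys and openings are fresh randomness, so consider the package of $\cS_i$.
\begin{itemize}
\item If $\cS_i\in I$, the package is known. In particular, if both sellers are in $I$, the simulator can run the MPC itself.
\item If $\cS_i\notin I$ and $\cB\notin I$, the package now affects the view only through the price.
\item If $\cS_i\notin I$ and $\cB\in I$, the simulator knows $Q$ and draws $\pi_i$ itself, which affects neither the honest answers nor the price. Apart from the price, the answers enter the view only once the key is public. By then the ideal trade has delivered them, and the simulator lists them in the order it drew.
\end{itemize}
This proves security and completes the proof of Theorem~\ref{thm:main}.\qed

\medskip
The definition asks for a simulator at each stage. The simulators in \cite{KMW} also carry their earlier output forward from stage to stage, which is why they program an oracle. That feature is not part of the theorem, and we do not claim it.

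\section{The role of the hypotheses}\label{sec:need}

Each example below drops one hypothesis and keeps the rest. All use binary hard labels and $m>0$. The buyer has $v=V$ when she can read two unspoiled packages, and $v=0$ otherwise.

\paragraph{The total cost of MPC} Suppose $m<P_1=P_2=P<2m$. If each seller discloses independently with probability $\varepsilon$, her expected cost is $\varepsilon P+(1-\varepsilon)^2m$. This is below $m$ for small $\varepsilon>0$. So truth-telling is not a strong Nash equilibrium, whatever the deposits.

\paragraph{Computing the price} Suppose the sellers may skip the computation. Let them answer honestly and post $T-m/2$, and let the buyer waive rebuttal. Each seller gains $m/2$ and the buyer gains $m$. Again no deposits make truth-telling a strong Nash equilibrium.

\paragraph{Gains from trade} If $V<2T$, the buyer prefers to cancel. If $\beta<m$, a seller whose labels all coincide knows that the price will be $\beta$, and prefers to force a cancellation. So some condition like Assumption~\ref{as:tacit}(a) is needed, though ours may not be the weakest.

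\paragraph{Ties} If both sellers swap the two labels, no payoff changes. Without Assumption~\ref{as:tacit}(b), the proof of Lemma~\ref{lem:exist} shows that this profile is also a strong SPE.

\paragraph{Reacting to the method} Suppose every price exceeds $P_1$. Change truth-telling so that $\cS_1$ discloses and $\cS_2$ posts a price only after such a disclosure. The three cases of Lemma~\ref{lem:exist} go through with $(\bar u,m)$ replaced by $(u_2,0)$ if $\cS_2$ is in the coalition, and by $(u_1,P_1)$ otherwise. This is a strong SPE in which MPC is never used.

\paragraph{Random order} Take $N=2$ and $V>2p_{\max}$. The buyer gives both sellers the same order. Both answer $(0,1)$, which earns $p_{\max}=\alpha+\beta$, and they withhold their keys after any other output. Everything else follows the protocol. The run-by-run bounds in the first two cases of Lemma~\ref{lem:exist} are attained, with $p=p_{\max}$, and honest answers would lower the expected price. The buyer alone gets $0$ by cancelling or by using different orders. So this too is a strong SPE.

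\section{Conclusion and Future Work}\label{sec:end}

In the game of Section~\ref{sec:smind} and under its assumptions, SMind is truthful because the contract creates no money and honest answers maximize the expected price. Its stage-by-stage semi-honest security needs only the defining properties of its components.

Two questions remain. One is to treat sellers whose answer to one question depends on their signals for the others. The other is to remove Assumption~\ref{as:tacit}(c). A buyer who agrees to skip the computation would gain by rebutting afterwards, so a solution concept that admits only self-enforcing agreements may be the right setting for this.

\end{document}
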